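# A Dichotomy for Efficient Convex Calibrated Surrogates for Monotone Sequential Ranking Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Every low-rank loss matrix has a low-dimensional convex calibrated surrogate. Converting the surrogate's output into a ranking, however, is easy for some subset ranking losses and NP-hard for others. We locate the boundary for all ranking losses that are neutral (document names do not matter), monotone (correcting an adjacent pair never hurts) and sequential (the charge for a document depends only on the label, the document and the set ranked above it). This class includes Precision@q, NDCG, mean average precision, expected reciprocal rank and pairwise disagreement.

For such a loss on $r$ documents, let $\nu$ be the least number of positions that must be filled before the loss becomes a sum of document–position costs. A least-squares surrogate of dimension at most $r^{\nu+2}$ is calibrated, and it predicts by solving at most $r^\nu$ assignment problems. Conversely, fitting and predicting with *any* convex surrogate calibrated on all distributions is at least as hard, under non-uniform reductions, as $k$-Clique on $r^{\Omega(1)}$ vertices, for $k\le\min(\nu/12,r^{\Omega(1)})$. Under the non-uniform exponential time hypothesis, an efficiently computable family of such losses therefore has an efficient convex calibrated surrogate if and only if $\nu$ is bounded. The optimal cost is $r^{\Theta(\nu+1)}$ for $\nu$ up to a fixed power of $r$.

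## 1 Introduction

Convex surrogates are used because they make learning computationally feasible, and calibration is what makes the result statistically consistent [1, 2]. In subset ranking the two goals can conflict. Scoring and sorting is consistent for discounted cumulative gain and its normalized version, NDCG [3, 4]. For pairwise disagreement (PD), mean average precision (MAP) and expected reciprocal rank (ERR), no convex score-based surrogate is calibrated [5, 6]. Calauzènes and Usunier [7] characterized the losses for which sorting by estimated expected utility is consistent.

Ramaswamy, Agarwal and Tewari [8] removed the restriction to sorting. They showed that a loss of rank $d$ always has a calibrated least-squares surrogate in $d$ dimensions, which covers MAP and PD with $O(r^2)$ dimensions. The difficulty then moves to prediction. Their prediction mappings for Precision@q and expected rank utility are efficient, while the one for PD is NP-hard. They conjectured hardness for MAP, and gave efficient mappings for MAP and PD under noise conditions. Nowak-Vila et al. [9] examined inference for a longer list of losses, and Luo et al. [10] recently proved the MAP conjecture. Lower bounds on dimension are also known for several individual losses [11, 12].

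These hardness results treat one loss at a time. They leave open which ranking losses admit efficient calibrated learning once arbitrary convex surrogates and arbitrary prediction mappings are allowed.

We answer this question for neutral, monotone, sequential losses, with calibration required on all label distributions. The answer depends on one integer, the *interaction number* $\nu$. One can always try every way of filling $\nu$ special positions and solve an assignment problem for the rest. We prove, under the non-uniform exponential time hypothesis and for $\nu$ up to a fixed power of $r$, that no convex surrogate improves on this method by more than a constant factor in the exponent. In particular, whenever some convex surrogate is efficient for a loss in the class, a least-squares surrogate is too.

The upper bound is a short application of [8]. The contribution is the lower bound. It allows any finite label space and assumes no formula for the loss or regularity of its position weights, so the reduction has to find a hard problem inside numbers it does not control. It uses low rank to reduce the loss to pairwise interactions, and monotonicity to confine documents to chosen positions. A planar convex hull argument then exposes an instance of Clique, Max-Cut or Maximum Acyclic Subgraph.

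Viewing permutation problems through representations of the symmetric group is an established idea [13, 14]. Classifications of a similar kind are known for subgraph problems [15].

Section 2 gives definitions and Section 3 states the dichotomy. Sections 4–6 apply it to standard losses. The lower bound is proved in the appendix.

## 2 Preliminaries and Background

There are $r$ documents and a finite label space $\mathcal Y$. A ranking is a permutation $\sigma\in S_r$, where $\sigma(i)$ is the position of document $i$. Write $A_\sigma(i)=\{j:\sigma(j)<\sigma(i)\}$ for the set of documents above $i$.

A loss $\ell:\mathcal Y\times S_r\to\mathbb Z_+$ takes integer values; rational losses are rescaled. We let $B$ be the size of a Boolean circuit computing $\ell$, counting inputs and outputs. For a distribution $p$ on $\mathcal Y$, write $p^\top\ell_\sigma=\sum_yp_y\ell(y,\sigma)$.

A surrogate is a function $\psi:\mathcal Y\times\mathcal C\to\mathbb R_+$ on a convex set $\mathcal C\subseteq\mathbb R^d$. It is convex if every $\psi(y,\cdot)$ is convex, and $d$ is its dimension.

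**Definition 1 (Calibration).** A surrogate $\psi$ and a mapping $\mathrm{pred}:\mathcal C\to S_r$ are *calibrated* for $\ell$ if, for every $p$,
$$\inf_{u:\ \mathrm{pred}(u)\notin\arg\min_\sigma p^\top\ell_\sigma}p^\top\psi(u)\;>\;\inf_u p^\top\psi(u).\tag{1}$$

An efficient surrogate should at least be usable when there is a single instance and its label distribution is given explicitly.

**Definition 2 (Cost).** An *implementation* of a calibrated pair consists of two routines.

- The *fitting* routine receives $p$ as a list of labels with rational probabilities. It returns a rational $u$ whose surrogate risk is below the left side of (1). An exact minimizer always qualifies.
- The *prediction* routine evaluates $\mathrm{pred}$ at rational points.

The implementation has *cost* $T$ if $T\ge\max(d,r)$ and both routines have circuits of size $(TBs)^\kappa$ on inputs of length $s$.

Here $\kappa$ is any fixed, sufficiently large constant. Degrees of polynomials below may depend on $\kappa$, but not on the loss.

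**Definition 3 (Ranking losses).** A loss $\ell$ is

- *neutral* if $S_r$ acts on $\mathcal Y$ and $\ell(g\cdot y,\sigma\circ g^{-1})=\ell(y,\sigma)$ for all $g,y,\sigma$;
- *monotone* if every label $y$ has a linear order $\succ_y$ on the documents such that, whenever $i\succ_yj$ and $i$ is immediately above $j$, exchanging them does not decrease $\ell(y,\cdot)$;
- *sequential* if $\ell(y,\sigma)=\sum_i g_y(i,A_\sigma(i))$ for some real-valued functions $g_y$.

A sequential loss may depend on the position $\sigma(i)=|A_\sigma(i)|+1$ in any way. It may also depend in any way on which documents the reader has already seen.

**Definition 4 (Interaction number).** A loss is *positional outside* a set $J$ of positions if, for each label $y$ and each placement of documents on $J$, there are numbers $c_0,c_{ia}$ such that
$$\ell(y,\sigma)=c_0+\sum_{i:\,\sigma(i)\notin J}c_{i,\sigma(i)}$$
for all $\sigma$ extending that placement. The *interaction number* $\nu(\ell)$ is the least size of such a set $J$.

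## 3 A Dichotomy for Convex Calibrated Surrogates

**Theorem 5.** *Every loss $\ell$ on $S_r$ has a calibrated least-squares surrogate with an implementation of cost $r^{\nu(\ell)+2}$. Prediction takes at most $r^{\nu(\ell)}$ linear assignment problems.*

*Proof.* Take $J$ of size $\nu=\nu(\ell)<r$ and put $v=r-\nu$. The span of the $v\times v$ permutation matrices has dimension $(v-1)^2+1$. A basis is given by the identity, the transpositions $(1\,i)$ and the 3-cycles $(1\,i\,j)$.

Combine each placement on $J$ with each basis permutation of the remaining documents. This gives a set $\mathcal T$ of at most $r^{\nu+2}$ rankings, and
$$\ell(y,\sigma)=\sum_{\tau\in\mathcal T}\ell(y,\tau)\,\xi_\tau(\sigma).$$
Once the placement on $J$ is fixed, each $\xi_\tau$ is an explicit linear function of the remaining permutation matrix. Following [8], define
$$\psi(y,u)=\sum_{\tau\in\mathcal T}(u_\tau-\ell(y,\tau))^2,\qquad \mathrm{pred}(u)\in\arg\min_\sigma\sum_{\tau\in\mathcal T}u_\tau\xi_\tau(\sigma).$$
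The excess surrogate risk is $\|u-u^p\|^2$, where $u^p_\tau=p^\top\ell_\tau$. As there are finitely many rankings, $\mathrm{pred}(u)$ is optimal for $p$ whenever $u$ is close enough to $u^p$. This proves (1).

Fitting computes $u^p$. Prediction solves one assignment problem for each placement on $J$. ∎

Our main result is a converse. It needs no complexity assumption.

**Theorem 6.** *There are absolute constants $c>0$ and $r_0$ with the following property. Let $\ell$ be a neutral, monotone, sequential loss on $r\ge r_0$ documents. Put $N=\lfloor r^c\rfloor$, and let $2\le k\le\min(N,\nu(\ell)/12)$. If some convex calibrated surrogate for $\ell$ has an implementation of cost $T$, then $k$-Clique on $N$-vertex graphs has circuits of size $\mathrm{poly}(T,B)$.*

Consider a family of such losses, one for each $r$, with $B=r^{O(1)}$. If $\nu\ge r^\varepsilon$ for some $\varepsilon>0$ and all large $r$, Theorem 6 shows that polynomial cost would imply $\mathrm{NP}\subseteq\mathrm{P/poly}$. To cover slowly growing $\nu$ as well, we use the following non-uniform form of the exponential time hypothesis [16].

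**(H)** There is $\eta>0$ such that, for all large $v$, deciding 3-colorability of $v$-vertex graphs requires circuits of size at least $2^{\eta v}$.

**Corollary 7 (Dichotomy).** *Assume (H). Consider a family of neutral, monotone, sequential losses with $B=r^{O(1)}$ and interaction numbers $\nu_r$. Let $T_r$ be the least cost of implementing a convex calibrated surrogate. Then, for large $r$,*
$$r^{\Omega(1+\min(\nu_r,\ r^{c/2}))}\le T_r\le r^{\nu_r+2}.$$
*In particular, $T_r$ is polynomially bounded if and only if $\nu_r$ is bounded.*

*Proof.* The upper bound is Theorem 5. For the lower bound, let $k=\lfloor\min(\nu_r/12,\sqrt N)\rfloor$. If $k<2$, use $T_r\ge r$.

Otherwise apply the standard reduction (cf. [17]). Split a graph on $v=k\lfloor\log_3(N/k)\rfloor$ vertices into $k$ equal groups. Create a node for each coloring of each group, and join two nodes from different groups if together they form a proper coloring. The new graph has at most $N$ nodes, and it has a $k$-clique exactly when the original graph is 3-colorable. Theorem 6 and (H) give $\mathrm{poly}(T_r)\ge2^{\eta v}=r^{\Omega(k)}$. ∎

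Sequentiality cannot be dropped from Corollary 7. For $y\in\{0,1\}^r$ and $q=\lfloor\log_2r\rfloor$, consider
$$\sum_iy_i\min(\sigma(i),q+1)+\sum_{a<q}y_{\sigma^{-1}(a)}\,y_{\sigma^{-1}(a+1)}.$$
This loss is neutral and monotone and has rank $O(r^2)$. It has $\nu\ge\lfloor q/4\rfloor$, because $J$ must meet every four consecutive positions among the first $q$. Yet least-squares prediction asks for a cheapest path through $q$ documents, which color coding [18] finds in polynomial time.

## 4 Precision@q, NDCG and Expected Rank Utility

These measures have the form $\sum_iG_i(y)\,\delta(\sigma(i))$, with gains $G_i$ and a nonincreasing discount $\delta$, which we take to be rational. The corresponding losses satisfy Definition 3 and have $\nu=0$. Their product form further reduces the assignment problem to sorting, as in [3, 4, 8].

Corollary 7 says that the efficient losses in our class go only slightly beyond these. They may use arbitrary document–position costs, and arbitrary interactions with boundedly many positions.

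## 5 Mean Average Precision and Expected Reciprocal Rank

Let $\delta(a)=\mathbf 1(a\le q)/a$. For nonzero $y\in\{0,1\}^r$, average precision with cutoff $q$ is
$$\frac1{\|y\|_1}\sum_iy_i\,\delta(\sigma(i))\Big(1+\sum_{j\in A_\sigma(i)}y_j\Big).$$
For grades $y_i\in\{0,\dots,G\}$ with $G\ge1$ fixed, put $R_i=(2^{y_i}-1)/2^G$. Expected reciprocal rank [19] with cutoff $q$ is
$$\sum_iR_i\,\delta(\sigma(i))\prod_{j\in A_\sigma(i)}(1-R_j).$$
In each case the loss is one minus the measure. Both losses are neutral and sequential, and both are monotone for any order by decreasing relevance.

**Corollary 8.** *For MAP and ERR with cutoff $q$, we have $\min(q-1,r-3)\le\nu\le q$. Under (H), the least cost of a convex calibrated surrogate is $r^{\Theta(q)}$ for $q\le r^{c/2}$, and at least $2^{r^{\Omega(1)}}$ for larger $q$.*

*Proof.* Filling the first $q$ positions determines the loss, so $\nu\le q$.

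Now let exactly two documents be relevant, with equal grades. If their positions are $a$ and $b$, either loss is a positional term plus a nonzero multiple of $\delta(\max(a,b))$. Take positions $a<b<a'<b'$ with $b\le q$. Move the first document between $a$ and $a'$, and the second between $b$ and $b'$. The mixed second difference is a nonzero multiple of $\delta(b)-\delta(a')\ne0$, whereas it would vanish for a positional function.

So $J$ must meet every such quadruple. Its complement therefore has at most three positions, or at most one position among the first $q$. Apply Corollary 7. ∎

## 6 Pairwise Disagreement

Let the labels be directed acyclic graphs with bounded nonnegative integer weights $y_{ij}$. The PD loss is $\sum_{i,j}y_{ij}\mathbf 1(\sigma(i)>\sigma(j))$. It is neutral and sequential, and it is monotone for any topological order of $y$. For a label with one edge, the mixed difference used above is nonzero on every quadruple of positions. Hence $\nu\ge r-3$, in agreement with the known hardness of PD.

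The interaction number is not simply a cutoff. Let the labels be linear orders, and count only the inversions that involve the document in one fixed middle position. Add $r\sum_ix_y(i)\sigma(i)$, where $x_y(i)$ is the number of documents that $y$ places below $i$. The resulting loss satisfies Definition 3 and depends on the whole list. It nevertheless has $\nu\le1$, so it has an efficient calibrated surrogate.

## 7 Conclusion

For neutral, monotone, sequential losses, and under (H), the interaction number decides whether efficient convex calibration is possible. The result concerns exact calibration on all label distributions. The hard distributions may have exponentially small gaps between rankings, so approximation schemes are not excluded. Neither are efficient methods under noise conditions such as those of [8]. Classifying these relaxations, and the non-sequential losses, remains open.

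# Appendix

## Proof of Theorem 6

Throughout, $r$ is large, $n=\lfloor r^{1/9}\rfloor$ and $L=3n^2$. Unweighted Max-Cut and Maximum Acyclic Subgraph are NP-complete [20]. We can therefore choose $c$ so that $N\le n$, and so that Clique on $N$ vertices reduces in polynomial time to either problem on $n$ vertices.

Say that we *solve* a problem if we give circuits of size $\mathrm{poly}(T,B)$ for it. It suffices to solve one of these three problems. Every choice that depends only on $\ell$ and $k$ is hard-wired into the circuit.

### Step 1: From a surrogate to an optimization routine

Let $V$ be the real span of the constants and the functions $\ell(y,\cdot)$, and let $m=\dim V$. Every member of $V$ is sequential. By neutrality, $V$ is closed under renaming documents, and $\sum_y\ell(y,\cdot)$ is constant.

We use the following result of [11, Section 4]. *If a distribution of full support gives all predictions the same expected loss, then every convex calibrated surrogate has dimension at least the affine dimension of the columns of the loss matrix, minus one.* That paper assumes that each prediction is uniquely optimal for some distribution. This holds here after merging equal columns: all columns have the same sum and norm, so each is uniquely optimal for a small perturbation of the uniform distribution.

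Our affine dimension is $m-1$. Hence $m\le T+2$.

Fix labels $y_1,\dots,y_{m-1}$ whose losses, together with $1$, form a basis of $V$. Call rational data *short* if they have $\mathrm{poly}(T,B)$ bits. Call $f\in V$ short if its coefficients in this basis are short. We need two standard consequences of Cramer's rule [21, Chapters 3 and 10].

- A consistent linear system in at most $m$ unknowns with short coefficients has a short solution, however many equations it has. If it is homogeneous, its solution space has a short basis.
- The set of maximizers of any member of $V$ is also the set of maximizers of a short, integer-valued member of $V$. Indeed, it corresponds to a face of a polytope with $B$-bit integer vertices in dimension $m-1$.

Modulo constants, $-\ell(y_t,\cdot)$ is the sum of the losses of all other labels. By Carathéodory's theorem, it is then a nonnegative combination of at most $m-1$ independent losses, and the coefficients are short.

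Given a short $f\in V$, we can thus compute a distribution $p$ on at most $m^2$ labels whose optimal rankings are the maximizers of $f$. Fitting followed by prediction returns one of them. So we can maximize any short $f\in V$.

### Step 2: Confining documents to sets of positions

Let $x_t(i)$ be the number of documents below $i$ in $\succ_{y_t}$, and define
$$w(a)=\sum_{t<m}\sum_{\tau\in S_r}x_t(\tau^{-1}(a))\,\ell(y_t,\tau).$$
Substituting $\tau=\sigma\circ g^{-1}$ gives $w(\sigma(i))=\sum_{t,g}x_t(g(i))\,\ell(y_t,\sigma\circ g^{-1})$. Hence $\sigma\mapsto w(\sigma(i))$ belongs to $V$.

Pair each ranking with the one obtained by exchanging positions $a$ and $a+1$. Then $w(a+1)-w(a)$ is a sum of terms
$$(x_t(i)-x_t(j))\,\big(\ell(y_t,\tau')-\ell(y_t,\tau)\big).$$
Here $i\succ_{y_t}j$, the ranking $\tau$ places $i,j$ at $a,a+1$, and $\tau'$ exchanges them. Each term is nonnegative by monotonicity. Thus $w$ is nondecreasing, and if $w(a)=w(a+1)$, exchanging these positions changes no function in $V$. So every $f\in V$ is invariant under the group $\Gamma$ of permutations of positions that preserve $w$.

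Partition the positions into *blocks*, and assign to each block an equally large set of documents, these sets being disjoint. Let $F$ be the set of rankings that respect the assignment. Call the partition *reachable* if $\Gamma F$ is the set of maximizers of some $h\in V$. By renaming, this does not depend on the assignment. The partition with one block is reachable.

For a reachable partition and a short $f\in V$, we can compute $\max_Ff$. To do so, take $h$ short and integer-valued, maximize $Mh+f$ for a large short $M$, and evaluate $f$ at the result.

A function $u(a)$ is *available* on a block if, for each document $i$ assigned to the block, $u(\sigma(i))$ agrees on $F$ with a member of $V$. Availability of a function $K(a,b)$ is defined in the same way, using two distinct documents. Available functions form a vector space, and they remain available when the partition is refined. The function $w$ is always available. An available function with short values has a short representative in $V$, by Step 1.

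**Splitting rule.** *Let $u$ be available on a block $P$ of a reachable partition. Order $P$ by decreasing $u$, breaking ties either by increasing or by decreasing position. Splitting $P$ into an initial segment $P'$ and its complement gives a reachable partition.*

To prove this, choose $|P'|$ documents of the block. Let $f\in V$ agree on $F$ with the sum of $u\mp\varepsilon w$ over their positions, where $\varepsilon>0$ is small and the sign matches the tie-breaking. On $F$, this sum is maximal exactly when the chosen documents occupy $P'$, up to exchanges of positions having equal $u$ and equal $w$. Such exchanges lie in $\Gamma$. Hence $Mh+f$, for large $M$, witnesses that the refined partition is reachable.

In particular, we may remove from a block all positions where $u$ is above or below a threshold. Taking $u=0$, we may *trim* a block from the top or the bottom, or split it into singletons. All blocks below are obtained by this rule. The bit sizes of the functions used for splitting do not matter, because $h$ can be replaced by a short function at the end.

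### Step 3: Low rank implies dependence on few documents

If $m\ge\binom{r-1}{k}/r$, then $\binom Nk\le rm$, and exhaustive search solves $k$-Clique. So assume $m<\binom{r-1}{k}/r$.

We use standard facts about representations of $S_r$ [22]. For fixed $a$, the indicators of the events $\{\sigma(i)=a,\ A_\sigma(i)=A\}$ span the permutation module of type $(a-1,1,r-a)$. By Young's rule, every irreducible constituent of $V$ therefore has shape $\lambda=(\lambda_1,\lambda_2)$ or $(\lambda_1,\lambda_2,1)$.

The shape $(v-j,j)$ has dimension $\binom vj-\binom v{j-1}\ge\binom vj/(v+1-j)$. Together with the branching rule, this shows that each constituent has dimension at least $\binom{r-1}{\lambda_2}/r$. Since $\lambda_2\le r/2\le r-1-k$, our assumption forces $\lambda_2<k$. Hence $\lambda_1\ge r-k$.

By the branching rule, each constituent then contains a nonzero vector fixed by $S_{r-k}$, and that vector generates it. So $V$ is spanned by renamings of functions $f\in V$ that depend only on the positions of the documents in $I=[k]$. Fix a short basis $\mathcal F$ of these functions.

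Write $f\in\mathcal F$ as $f(\mathrm{id})+\sum_ig(i,A_\sigma(i))$. We can take $g(i,A)=f(\sigma')-f(\sigma'')$, where $\sigma'$ lists $A$, then $i$, then the rest, and $\sigma''$ lists $A$, then the rest, with each set in index order. This choice differs from any sequential representation by telescoping terms, and its values are short.

Average $g$ over renamings of the documents outside $I$. The charge at position $a$ then has the form $g_a(i,S)$ for $i\in I$, and $g_a(*,S)$ for all other documents. Here $S$ is the set of documents of $I$ above position $a$. Set impossible entries to zero, write $S+i$ for $S\cup\{i\}$, and define
$$G_a(S)=\sum_{b\le a}g_b(*,S),\qquad\varphi_{i,S}(a)=g_a(i,S)+G_{a-1}(S)-G_a(S+i).$$
Summing the charges between consecutive documents of $I$ gives
$$f(\sigma)=\text{const}+\sum_{i\in I}\varphi_{i,S_i}(\sigma(i)),\qquad S_i=I\cap A_\sigma(i).\tag{2}$$
All values of $\varphi$ are short.

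### Step 4: Two kinds of pairwise interaction

Split off the first $k$ and the last $k$ positions as singletons, leaving a block $W$. In (2), we may substitute any distinct documents for those of $I$.

Substitute top documents for $S$, a document of $W$ for $i$, and bottom documents for the rest of $I$. This shows that every $\varphi_{i,S}$ is available on $W$.

Now substitute documents of $W$ for two documents $i,j\notin S$, and call their positions $a$ and $b$. Subtracting $\varphi_{i,S+j}(a)+\varphi_{j,S}(b)$ and a constant shows that
$$Q(a,b)=\mathbf 1(a<b)\,(\alpha(a)+\beta(b))$$
is available, where
$$\alpha=\varphi_{i,S}-\varphi_{i,S+j},\qquad\beta=\varphi_{j,S+i}-\varphi_{j,S}.\tag{3}$$
Let $\mathcal A$ be the span of all pairs $(\alpha,\beta)$ in (3), over all $f\in\mathcal F$, viewed as functions on $W$. For every member of $\mathcal A$, the functions $\alpha,\beta,Q$ are available. Put $\theta=\beta-\alpha$ and $\gamma=\alpha+\beta$. Then
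$$\begin{aligned}Q(a,b)+Q(b,a)-\alpha(a)-\alpha(b)&=\theta(\max(a,b)),\\ Q(a,b)-Q(b,a)-\alpha(a)+\alpha(b)&=\operatorname{sgn}(b-a)\,\gamma(\max(a,b)).\end{aligned}$$

Call a short available function $\rho$ on a block an *even profile* if $K(a,b)=\rho(\max(a,b))$ is available. Call it an *odd profile* if $K(a,b)=\operatorname{sgn}(b-a)\,\rho(\max(a,b))$ is available. Thus $\theta$ is an even profile and $\gamma$ is an odd profile, provided $(\alpha,\beta)$ is short.

We may negate a profile, and we may add a short constant to an even profile. We may also reverse the order of positions, replacing $w$ by $-w$. Indeed, the splitting rule is symmetric, and
$$\begin{aligned}\rho(\min(a,b))&=\rho(a)+\rho(b)-\rho(\max(a,b)),\\ \operatorname{sgn}(a-b)\,\rho(\min(a,b))&=\rho(b)-\rho(a)-\operatorname{sgn}(b-a)\,\rho(\max(a,b)).\end{aligned}$$

Choose a short *generic* member of $\mathcal A$. By this we mean that an equation $\theta(a)=\theta(b)$ or $\gamma(a)=0$ holds for it only if it holds throughout $\mathcal A$. To obtain one, take a basis consisting of at most $2r$ pairs of the form (3), and combine them with coefficients $1,z,z^2,\dots$. At most $2r^3$ values of $z$ fail, so a small integer works.

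### Step 5: Either we are done, or both profiles are almost constant

We apply Lemmas 9, 10 and 12 below. First consider $\theta$.

- If no value occurs $L$ times, Lemma 12 applies.
- Otherwise some value $\theta_0$ occurs at least $L$ times. If $\theta\ne\theta_0$ at $4k$ or more positions, Lemma 9(b) applies to $\theta-\theta_0$.

Next consider $\gamma$.

- If a nonzero value occurs $n$ times, isolate $n$ such positions, negate if necessary, and apply Lemma 10.
- Suppose no nonzero value occurs $n$ times, and zero occurs fewer than $L$ times. After a possible negation, the positive positions form a block of size at least $(|W|-L)/2\ge r/3$. Lemma 12 applies.
- If zero occurs at least $L$ times and $\gamma\ne0$ at $4k$ or more positions, Lemma 9(b) applies.

In the only remaining case, the set
$$W_0=\{a\in W:\theta(a)=\theta_0,\ \gamma(a)=0\}$$
omits fewer than $8k$ positions of $W$. The splitting rule makes $W_0$ a block and all other positions singletons.

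### Step 6: The remaining case

By genericity, every pair (3) has $\alpha=-\beta$ constant on $W_0$. Fix $f\in\mathcal F$ and $a_0\in W_0$, and put $e(i,S)=\varphi_{i,S}(a_0)$. On $W_0$, the difference $\varphi_{i,S}-e(i,S)$ is a function $\varphi_i$ that does not depend on $S$. Also,
$$e(i,S)+e(j,S+i)=e(j,S)+e(i,S+j).$$
Hence $\sum_{i\in I}e(i,S_i)$ is unchanged by adjacent exchanges in the order of $I$, and so it is constant. Subtracting $e(i,S)$ from each $\varphi_{i,S}$, we may assume that (2) holds with $\varphi_{i,S}=\varphi_i$ on $W_0$.

Let $W_1$ be $W_0$ without its first $k$ and last $k$ positions. Put $J=[r]\setminus W_1$, so that $|J|<12k\le\nu(\ell)$. Fix a placement on $J$ and examine the terms of (2).

- Terms for documents in $W_0$ are positional.
- Terms for documents above all of $W_1$, or below all of $W_1$, are constant.
- Every other term is $\varphi_{i,S_i}(a_*)$, for a fixed document $i$ at a position $a_*\in W\setminus W_0$. This position has at least $k$ positions of $W_0$ on each side.

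Suppose that $S\mapsto\varphi_{i,S}(a_*)$ were affine in the indicator vector of $S$, for all $f\in\mathcal F$, all $i$ and all such $a_*$. The terms of the third kind would then be combinations of constants and indicators $\mathbf 1(\sigma(j)<a_*)$. So every $f\in\mathcal F$, and hence every member of $V$, would be positional outside $J$. This contradicts $|J|<\nu(\ell)$.

There are therefore $f$, $a_*$, distinct $i,j,j'\in I$, and $S\subseteq I\setminus\{i,j,j'\}$ with
$$\zeta=\varphi_{i,S+j+j'}(a_*)-\varphi_{i,S+j}(a_*)-\varphi_{i,S+j'}(a_*)+\varphi_{i,S}(a_*)\ne0.$$
Substitute the document fixed at $a_*$ for $i$, top documents for $S$, and documents of $W_0$ for $j$ and $j'$. Substitute bottom documents for the rest of $I$. Let $a,b$ be the positions of $j,j'$, and put $\rho(a)=\mathbf 1(a<a_*)$. Then (2) becomes
$$\text{const}+u(a)+u'(b)+\zeta\,\rho(a)\rho(b),$$
where $u=\varphi_j+(\varphi_{i,S+j}(a_*)-\varphi_{i,S}(a_*))\rho$ and $u'$ is defined in the same way from $j'$.

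Substituting a bottom document for $j'$ instead shows that $u$ is available on $W_0$. Substituting a top document shows that $u+\zeta\rho$ is available. Likewise $u'$ is available. Thus $\rho$ and $\rho(a)\rho(b)=\rho(\max(a,b))$ are available, and $\rho$ is an even profile on $W_0$.

Each side of $a_*$ contains at least $k$ positions of $W_0$, and one side contains at least $N$. If necessary, reverse the order and replace $\rho$ by $1-\rho$. Trimming then leaves $k$ ones followed by $N-k$ zeros, and Lemma 9(a) completes the proof. ∎

## Technical Lemmas

Two of the lemmas use the following test. Let $\rho\ge0$ be a profile of either kind on a block $P$, and let $E$ be the edge set of a graph on the documents assigned to $P$. Define
$$\Delta(\sigma)=\sum_{a,b\in P:\ a<b}\rho(b)\;-\sum_{\{i,j\}\in E,\ i<j}K(\sigma(i),\sigma(j)).\tag{4}$$
We hard-wire one short function for each possible edge. By Step 2, we can then compute $\min_F\Delta$ from $E$.

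A pair of positions $a<b$ contributes between $0$ and $2\rho(b)$ to $\Delta$. It contributes $\rho(b)$ if its two documents are not joined by an edge. It contributes $0$ if they are joined and the one with smaller index is at $a$.

**Lemma 9.** *We can solve $k$-Clique on $N$ vertices if a profile on some block*

*(a) consists of $k$ positive values followed by $N-k$ zeros, or*

*(b) is zero at $L$ or more positions and nonzero at $4k$ or more positions.*

*Proof.* (a) If $\Delta(\sigma)=0$, the first $k$ documents form a clique. Conversely, listing a $k$-clique first, in index order, gives $\Delta=0$.

(b) After a possible negation, at least $2k$ values are positive. Remove the negative values, and then remove the largest values until exactly $2k$ positive ones remain. These divide the zeros into at most $2k+1$ runs. As $L\ge(2k+1)N$, some run contains at least $N$ zeros.

The zeros now maximize $-\rho$, so the splitting rule lets us remove zeros starting from the first or from the last. Keep only $N-k$ consecutive zeros of the long run. At least $k$ positive values lie on one side of this run. Reverse the order if necessary, and trim to obtain case (a). ∎

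**Lemma 10.** *Suppose an odd profile is positive on a block of $n$ positions, and $\rho_{\max}\le(1+n^{-2})\rho_{\min}$ there. Then we can solve Maximum Acyclic Subgraph on $n$ vertices.*

*Proof.* Let $E$ be the arc set of a digraph, and let $\mathrm{fwd}(\sigma)$ count its forward arcs under $\sigma$. Since $|E|<n^2$,
$$\Big|\frac1{\rho_{\min}}\sum_{(i,j)\in E}K(\sigma(i),\sigma(j))-\big(2\,\mathrm{fwd}(\sigma)-|E|\big)\Big|\le\frac{|E|}{n^2}<1.$$
The maximum of the sum therefore determines the maximum of $\mathrm{fwd}$. ∎

**Lemma 11.** *Let $\rho$ be a profile on a block, positive if it is odd. Suppose that further splitting produces $n$ blocks $\{a_t,b_t\}$ within it, such that $a_s<b_t$ and $\rho(a_s)\ne\rho(b_t)$ for all $s,t$. Then we can solve Max-Cut on $n$ vertices.*

*Proof.* Choose one document $i_t$ in each of these blocks. Put $z_t=1$ if it is at $a_t$, and $z_t=-1$ if it is at $b_t$. All sign vectors occur on $F$. Each $z_t$ is an affine function of $\rho(\sigma(i_t))$, so it agrees on $F$ with a member of $V$.

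For $s\ne t$, expand $K(\sigma(i_s),\sigma(i_t))$ in terms of $1,z_s,z_t,z_sz_t$. Four times the coefficient of $z_sz_t$ is
$$K(a_s,a_t)+K(b_s,b_t)-K(a_s,b_t)-K(b_s,a_t).$$
For an even profile, this equals $\rho(\max(a_s,a_t))-\rho(\min(b_s,b_t))$. For an odd profile, it equals $\pm\rho(\max(a_s,a_t))\pm\rho(\min(b_s,b_t))$ for some choice of signs. It is nonzero in both cases.

So every product $z_sz_t$ agrees on $F$ with a short member of $V$. Maximizing $-\sum_{\{s,t\}\in E}z_sz_t$ solves Max-Cut. ∎

**Lemma 12.** *Let $\rho$ be a profile on a block $P$ with $|P|\ge r/3$, positive if it is odd. Suppose it takes no value more than $L$ times. Then we can solve Max-Cut or Maximum Acyclic Subgraph on $n$ vertices, or $k$-Clique on $N$ vertices.*

*Proof.* We first describe an operation. Suppose a block is cut into a nonempty upper part $P^-$ and a nonempty lower part $P^+$. Let $x$ and $u$ be available, and suppose a threshold strictly separates the values of $x$ on the two parts. The function
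$$\mu\mapsto\max_{P^+}(u-\mu x)-\max_{P^-}(u-\mu x)$$
is continuous and changes sign. So for some $\mu$, the set $C$ of maximizers of $u-\mu x$ meets both parts. Geometrically, $C$ is the edge of the upper convex hull of the points $(x(a),u(a))$ that bridges the two parts.

Split $C$ off as a block. It can then be trimmed to a pair consisting of one position from each part. We call this operation a *bridge*.

*Finding pairs or a monotone block.* Two positions of $P$ with equal $w$ have equal $\rho$, because exchanging them changes no member of $V$. Hence each level set of $w$ meets $P$ in at most $L$ positions. Cut $P$ at a place where $w$ increases strictly, so that each part has at least $r/6-L$ positions. Repeat the following round on the remaining block.

1. If the maxima of $\rho$ on the two parts are equal, remove the maximizers in the upper part. The splitting rule permits this, and at most $L$ positions are lost. The two maxima now differ.
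2. Take a bridge with $x=w$ and $u=\rho$. Since the maxima differ, $\mu\ne0$. On $C$ we have $\rho=\mu w+\text{const}$, so $\rho$ is monotone there.
3. If $|C|>n^5$, stop. Otherwise trim $C$ to a pair. Its two values of $\rho$ are different.

A completed round removes at most $n^5+L$ positions. As $r\ge n^9$, both parts stay nonempty for $2Ln=6n^3$ rounds.

Suppose all these rounds are completed. Each pair shares a value of $\rho$ with at most $2L-2$ other pairs. We can therefore greedily select $n$ pairs whose $2n$ values are all distinct, and Lemma 11 applies.

Otherwise, after trimming, we have a block of positions $a_1<\dots<a_M$ with $M=n^5+1$ on which $\rho$ is monotone. We treat the two kinds of profile separately.

*A monotone even profile.* The function
$$R(a)=\sum_{t=1}^M\rho(\max(a,a_t))$$
is available on this block. Indeed, $R(\sigma(i))$ equals $\rho(\sigma(i))$ plus the sum of $K(\sigma(i),\sigma(j))$ over the other documents $j$ of the block. Moreover,
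$$R(a_t)-R(a_{t+1})=t\,\big(\rho(a_t)-\rho(a_{t+1})\big).$$
The distinct points $(\rho(a_t),R(a_t))$ are thus the vertices of a polygonal graph with strictly monotone slopes. No three of them are collinear.

Cut the block at a place where $\rho$ changes, leaving at least $M/2-L$ positions in each part. Take $n$ successive bridges with $x=\rho$ and $u=R$. Each removes at most $2L$ positions, so neither part is exhausted. The resulting $n$ pairs satisfy the hypotheses of Lemma 11.

*A monotone odd profile.* After a possible reversal, $\rho$ is positive and nonincreasing. If some $n$ consecutive positions satisfy the ratio bound of Lemma 10, trim to them and apply that lemma.

Otherwise $\rho$ falls by a factor greater than $1+n^{-2}$ over every $n$ steps. Over $s=n^4$ steps, it falls by a factor of at least $(1+n^{-2})^{n^3}\ge2^n$.

Pad the given Clique instance to $n$ vertices with isolated vertices. Replace each vertex by a clique of $s$ documents, and each edge by a complete bipartite graph. Apply test (4) on the block $\{a_1,\dots,a_{ns}\}$.

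If the original graph has a $k$-clique, list the corresponding $ks$ documents first, in index order. This gives
$$\min_F\Delta\le n^{10}\rho(a_{ks+1}).$$
If it has none, the first $(k-1)s+1$ documents of any ranking come from at least $k$ vertices. Two of them are therefore not joined, and
$$\min_F\Delta\ge\rho(a_{(k-1)s+1})\ge2^n\rho(a_{ks+1}).$$
Since $2^n>n^{10}$ for large $n$, the value of $\min_F\Delta$ decides $k$-Clique. ∎
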